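\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\def\P{{\sf P}}
\def\E{{\sf E}\,}
\def\Med{\mathrm{Med}}
\def\MAD{\mathrm{MAD}}
\def\PWM{\mathrm{PWM}}
\def\toinp{\overset{p}{\longrightarrow}}

\begin{document}

\title{\bf Resolution limits for the bootstrap median absolute deviation and the projection depth weighted mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\sc Abstract}\end{center}
The bootstrap distributions of the median, the median absolute deviation (MAD) and the projection depth weighted mean are discrete but asymptotically normal. We find the length $h$ of the shortest intervals on which the normal approximation remains valid, in the sense of an $L^1$ local limit theorem holding in probability. The population is univariate, with a density that is continuous and positive at the median and at the two points one MAD away from it. For the median the approximation holds if and only if $nh\to\infty$, and for the MAD if and only if $n^{3/2}h\to\infty$. For the weighted mean with a smooth nondegenerate weight, the threshold is $e^{-(H+o(1))n}$, where $H=1.3048\ldots$ is the entropy of the Poisson law with mean one. No statistic of the bootstrap empirical distribution can do better. We also compute the limiting error at the threshold: for the MAD when $n$ is odd, and for the weighted mean under an additional anti-concentration condition.

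\section{Introduction}

Consider independent copies $X_1,\ldots,X_n$ of a variable $X$ with distribution function $F$ and median $v$, and let $\xi$ be the median of $|X-v|$. The sample median $\Med_n$ is the average of the order statistics of ranks $\lfloor (n+1)/2\rfloor$ and $\lfloor (n+2)/2\rfloor$, which we call the central ones. The same operation applied to the deviations $|X_i-\Med_n|$ gives $\MAD_n$. For a weight function $w$, the projection depth weighted mean of \citet{ZCH} is
\[
 \PWM(F)=\frac{\int x\,w(PD(x,F))\,dF(x)}{\int w(PD(x,F))\,dF(x)},
 \qquad PD(x,F)=\frac{\xi}{\xi+|x-v|}.
\]
Let $F_n$ be the empirical distribution and $F_n^*$ that of $n$ independent draws from $F_n$. A star marks a statistic of this resample, and $\P^*$ is probability given the data.

Building on \citet{MS} and \citet{Zuo}, \citet{LLH} obtained Bahadur representations for $\MAD_n^*$ and $\PWM(F_n^*)$. These imply that, for each of the three statistics $T_n$ above, the conditional law of $\sqrt n(T_n^*-T_n)$ converges in probability to a normal law $N(0,\tau^2)$. Such a statement describes intervals whose length is of order $n^{-1/2}$. It cannot extend to all lengths, because the bootstrap distribution is discrete. We ask exactly how far it extends.

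Let $\phi_\tau$ be the $N(0,\tau^2)$ density. For $0<h=h_n=o(n^{-1/2})$ put
\begin{equation}\label{eq:Delta}
 \Delta_n(h)=\frac12\int\Big|\frac1h\,\P^*\Big(|T_n^*-T_n-y|\le \frac h2\Big)-\sqrt n\,\phi_\tau(\sqrt n\,y)\Big|\,dy .
\end{equation}
This is the total variation distance between the normal approximation and the moving histogram, with bin width $h$, of infinitely many bootstrap replicates. Except in Section \ref{sec:lower}, we assume:
\begin{itemize}
\item[(F)] $F$ has a density $f$ which is continuous and positive at $v$, $v-\xi$ and $v+\xi$.
\end{itemize}
The three statistics turn out to have very different thresholds.
\begin{itemize}
\item For $\Med_n$ and $\Med_n\pm\MAD_n$, we have $\Delta_n(h)\toinp0$ if and only if $nh\to\infty$.
\item For $\MAD_n$, and for every linear combination of $\Med_n$ and $\MAD_n$ not proportional to those three, $\Delta_n(h)\toinp0$ if and only if $n^{3/2}h\to\infty$.
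\item For $\PWM(F_n)$ with a weight satisfying condition (W) of Section \ref{sec:pwm}, $\Delta_n(e^{-cn})$ tends to $0$ if $0<c<H$ and to $1$ if $c>H$, where $H=1.3048\ldots$. Under a further anti-concentration condition, $\Delta_n(e^{-nH-z\sqrt n})\toinp\Phi(z/\sigma)$. Here $\Phi$ is the standard normal distribution function and $\sigma^2=0.117\ldots$, whatever $F$ and $w$ are.
\end{itemize}
All these scales lie far below the remainder bound $n^{-3/4}\log n$ of the strong Bahadur representation, which therefore cannot detect them.

The exact bootstrap law of the median goes back to \citet{MJ} and \citet{Efron}, and it suggests the threshold $1/n$ at once. Studies of the accuracy of the quantile bootstrap, such as \citet{Singh}, \citet{FR} and recently \citet{BC}, concern distribution functions. The closest work on fine scales is by \citet{Hall86}. He showed that Studentized bootstrap replicates behave like observations from a continuous law unless their number grows faster than every power of $n$. \citet[Appendix I]{Hall92} notes that a smooth statistic typically has $\binom{2n-1}{n}$ atoms, the largest of mass $n!/n^n$. These two quantities suggest the exponents $\log4$ and $1$, and $H$ lies strictly between them. We know of no earlier local limit theorem for the bootstrap MAD or weighted mean, and of no determination of the exponent even for the ordinary mean.

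Some of our methods are familiar elsewhere. The Poisson limit in Section \ref{sec:mad} is of the kind studied by \citet{SB}. The argument of Section \ref{sec:pwm} is related to the use of typical sequences by \citet{HV} and to the second moment analysis of random number partitioning by \citet{BCP}. Normal corrections of order $\sqrt n$ to an entropy are well known in information theory \citep{Hayashi}. The additional difficulty here is that the weights depend, nonsmoothly, on the whole resample.

We now fix some notation. Let $T_0$ be the population value of $T_n$, put $\eta=\sqrt n\,h$ and $k_\eta(y)=\eta^{-1}1\{|y|\le\eta/2\}$, and define the probability densities
\[
 \rho_\eta(x)={\sf E}^*k_\eta\big(\sqrt n(T_n^*-T_0)-x\big),\qquad
 \varphi_n(x)=\phi_\tau\big(x-\sqrt n(T_n-T_0)\big).
\]
Then
\begin{equation}\label{eq:onesided}
 \Delta_n(h)=\int(\varphi_n-\rho_\eta)^+=\int(\rho_\eta-\varphi_n)^+ .
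\end{equation}
In the proofs, $C$ and $c_1,c_2,\ldots$ are positive constants not depending on $n$, and they may change from line to line.

Section \ref{sec:atoms} describes the atoms of $(\Med_n^*,\MAD_n^*)$, and Section \ref{sec:mad} derives the two polynomial thresholds. Section \ref{sec:lower} gives a lower bound for arbitrary statistics, which Section \ref{sec:pwm} shows to be attained by the weighted mean. Section \ref{sec:end} discusses the scope of the results.

\section{Atoms of the bootstrap median and MAD}\label{sec:atoms}

In this section we find the number and the masses of the atoms. Put $f_0=f(v)$, $f_\pm=f(v\pm\xi)$, $g=f_-+f_+$, $p=F(v-\xi)\in(0,\frac12)$ and
\[
 A=\begin{pmatrix}f_0&0\\ f_+-f_-&g\end{pmatrix},\qquad
 \Gamma=\begin{pmatrix}\frac14&\frac14-p\\[2pt] \frac14-p&\frac14\end{pmatrix},\qquad
 \Sigma=A^{-1}\Gamma (A^{-1})^T .
\]
Here $\Gamma$ is the covariance matrix of $(1\{X\le v\},1\{|X-v|\le\xi\})$, and $\det\Gamma=p(\frac12-p)$. Let $\gamma$ be the $N(0,\Sigma)$ density. We call $u=\sqrt n(m-v,s-\xi)^T$ the \emph{position} of a pair $(m,s)$. The position $Z_n$ of $(\Med_n,\MAD_n)$ converges in law to $N(0,\Sigma)$ \citep{Falk,SM}. The unconditional covariance in Theorem 5 of \citet{LLH} is $2\Sigma$.

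By the \emph{windows} we mean the three intervals of radius $C/\sqrt n$ around $v$ and $v\pm\xi$, with $C$ as large as needed. Asymptotic equicontinuity of the empirical process gives $F_n(I)=F(I)+o_p(n^{-1/2})$ uniformly over their subintervals $I$. Hence, uniformly for bounded $u$,
\begin{equation}\label{eq:lin}
 \sqrt n\begin{pmatrix}F_n(m)-\frac12\\[2pt] F_n([m-s,m+s])-\frac12\end{pmatrix}=A(u-Z_n)+o_p(1),
\end{equation}
because the left side is $O(n^{-1/2})$ at $u=Z_n$.

Let $X_{i:n}$ be the order statistics and $d_1(m)\le\cdots\le d_n(m)$ the ordered values of $|X_k-m|$. For integers $a,b\ge0$, an \emph{atom of type $(a,b)$} is a pair of indices $(i,j)$, located at
\[
 m=\tfrac12(X_{i:n}+X_{i+a:n}),\qquad s=\tfrac12(d_j(m)+d_{j+b}(m)).
\]
Its \emph{mass} is the $\P^*$-probability that the resample has central order statistics $X_{i:n},X_{i+a:n}$ and central absolute deviations $d_j(m),d_{j+b}(m)$. We only use atoms of bounded type and position. With probability tending to one the deviations involved are untied, so different atoms correspond to disjoint events.

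For an increasing sequence $(x_i)$, the number of midpoints $(x_i+x_{i+a})/2$ below any level is at most the number of terms below it, and at least that number minus $a$. Thus
\begin{equation}\label{eq:mid}
 \text{in any interval, the numbers of midpoints and of terms differ by at most } a.
\end{equation}
Applying this to the data and then to the deviations shows that, for a bounded rectangle $Q$,
\begin{equation}\label{eq:count}
 \#\{\text{atoms of type $(a,b)$ with position in } Q\}=nf_0g\,|Q|+o_p(n).
\end{equation}

For odd $n$ let $\kappa_a=1\{a=0\}$. For even $n$ let $\kappa_0=e^{-1}$ and $\kappa_a=(1-e^{-1})^2e^{-(a-1)}$, $a\ge1$. In both cases $\sum_a\kappa_a=1$.

\begin{lemma}\label{lem:mass}
Assume (F) and fix $a,b$. Uniformly over the atoms of type $(a,b)$ whose position $u$ lies in a fixed bounded set, the mass is
\[
 \frac{\kappa_a\kappa_b\,\gamma(u-Z_n)+o_p(1)}{nf_0g}.
\]
\end{lemma}

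\begin{proof}[Proof of Lemma \ref{lem:mass}]
Mark the observations $X_{i:n},\ldots,X_{i+a:n}$ and those with deviations $d_j(m),\ldots,d_{j+b}(m)$. Uniformly over the atoms, the former are within $o_p(1)$ of $v$ and the latter within $o_p(1)$ of $v\pm\xi$. Let $y=(y_0,\ldots,y_a)$ and $y'=(y'_0,\ldots,y'_b)$ be their multiplicities in the resample. These converge in law, with all moments, to independent Poisson variables with mean one.

Let $U$ count the resampled values below $X_{i:n}$, and let $V$ count those at distance less than $d_j(m)$ from $m$. With $r_n=\lfloor(n+1)/2\rfloor$, the event defining the mass is
\[
 r_n-U\in \mathcal J(y),\qquad r_n-V\in \mathcal J(y'),
\]
where $\mathcal J(y)$ equals
\begin{itemize}
\item $\{1,\ldots,y_0\}$, if $n$ is odd and $a=0$;
\item $\{1,\ldots,y_0-1\}$, if $n$ is even and $a=0$;
\item $\{y_0\}$, if $n$ is even, $a\ge1$, $y_0y_a>0$ and $y_1=\cdots=y_{a-1}=0$;
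\end{itemize}
and is empty otherwise. For Poisson multiplicities, $\E|\mathcal J(y)|=\kappa_a$.

Condition on $y,y'$, and let $t$ be the sum of their entries. Up to a shift of at most $t$ in each coordinate, $(U,V)$ is a sum of $n-t$ independent identically distributed vectors in $\{0,1\}^2$. Each of the four values has probability tending to $p$ or $\frac12-p$, and the covariance matrix tends to $\Gamma$. The mean of $(U,V)$ is $n(F_n(m),F_n([m-s,m+s]))+O(1+t)$.

The lattice local limit theorem holds uniformly when the four probabilities are bounded away from zero. By \eqref{eq:lin}, for fixed $y,y'$ each of the $|\mathcal J(y)||\mathcal J(y')|$ required values of $(U,V)$ therefore has probability $n^{-1}\{\phi_\Gamma(A(u-Z_n))+o_p(1)\}$, where $\phi_\Gamma$ is the $N(0,\Gamma)$ density. The same theorem bounds every point probability by $C/n$ when $t\le n/2$. Moreover $\P^*(t>n/2)=o(1/n)$ and $|\mathcal J(y)||\mathcal J(y')|\le t^2$. We may thus average over $y,y'$. The result follows from $\gamma(u)=f_0g\,\phi_\Gamma(Au)$.
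\end{proof}

By Lemma \ref{lem:mass} and \eqref{eq:count}, the atoms with $a,b\le k_0$ and position in $[-R,R]^2$ have total mass
\begin{equation}\label{eq:total}
 \Big(\sum_{a\le k_0}\kappa_a\Big)^2\int_{[-R,R]^2}\gamma(u-Z_n)\,du+o_p(1).
\end{equation}
For large $k_0$ and $R$, this is close to one with high probability.

\section{Resolution limits for the bootstrap median and MAD}\label{sec:mad}

Let $T_n=\lambda_1\Med_n+\lambda_2\MAD_n$ with $\lambda\ne0$, and let $\tau^2=\lambda^T\Sigma\lambda$. Call $\lambda$ \emph{regular} if $\lambda_2\ne0$ and $|\lambda_1|\ne|\lambda_2|$, and \emph{exceptional} otherwise. Multiplying $\lambda$ by a nonzero constant and $h$ by its absolute value does not change $\Delta_n(h)$. Before stating the theorem, we study in two lemmas how the atoms fall into thin strips.

Both lemmas use the same coupling. The binomial number of observations in the windows is within total variation distance $O(n^{-1/2})$ of a Poisson variable. Outside an event of probability $o(1)$, we may therefore treat these observations as a Poisson process with intensity $nf$. The three windows are then independent. When $\lambda_2=1$, the strip $|\lambda^Tu-x|\le\eta/2$ can be written as
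\[
 s\in S_x(m):=[s_x(m)-h/2,\ s_x(m)+h/2],\qquad s_x(m)=\xi+x/\sqrt n-\lambda_1(m-v).
\]
Note that
\begin{equation}\label{eq:move}
 m+s_x(m)\ \text{ and }\ m-s_x(m)\ \text{ are affine in $m$, with slopes $1-\lambda_1$ and $1+\lambda_1$.}
\end{equation}
Regularity means that neither slope vanishes.

\begin{lemma}\label{lem:equi}
Assume (F). Suppose that $nh\to\infty$, or that $\lambda$ is regular and $n^{3/2}h\to\infty$. Fix $a,b$ and a bounded rectangle $Q=Q_1\times Q_2$. Let $\ell_Q$ be the density of the image of Lebesgue measure on $Q$ under $u\mapsto\lambda^Tu$, and let
\[
 C_{a,b,Q}(x)=\frac{\#\{\text{atoms of type $(a,b)$}:\ u\in Q,\ |\lambda^Tu-x|\le\eta/2\}}{nf_0g\,\eta}.
\]
Then $\int(\ell_Q-C_{a,b,Q})^+\toinp0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:equi}]
By dominated convergence, it suffices to show that the integrand is $o_p(1)$ for almost every $x$. Passing to subsequences, we may assume that $nh\to\infty$ or that $nh$ is bounded.

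Suppose first that $\lambda=(1,0)^T$ and that $x$ is interior to $Q_1$. By \eqref{eq:mid} the strip contains $nf_0h(1+o_p(1))$ midpoints $m$. Uniformly in $m$, each has $\sqrt n\,g|Q_2|(1+o_p(1))$ partners $s$. Hence $C_{a,b,Q}(x)\toinp|Q_2|=\ell_Q(x)$.

Now let $\lambda_2=1$. For almost every $x$, $\ell_Q(x)$ is the length of the interval of those $u_1$ for which $(u_1,x-\lambda_1u_1)$ is interior to $Q$. Take a nondegenerate compact subinterval $I$. Let $\mathcal M$ be the set of midpoints $m$, formed from the central window, with $\sqrt n(m-v)\in I$. Then $|\mathcal M|=\sqrt n f_0|I|(1+o_p(1))$. Let $N(m)$ count the midpoints $(d_j(m)+d_{j+b}(m))/2$ in $S_x(m)$. Since $I$ is arbitrary, it is enough to prove that for every $\epsilon>0$
\begin{equation}\label{eq:goal}
 \P\Big(\sum_{m\in\mathcal M}N(m)\ge(1-\epsilon)\,|\mathcal M|\,ngh\Big)\to1 .
\end{equation}

Condition on the central window. For each $m\in\mathcal M$, the deviations $|X_k-m|$ near $s_x(m)$ form a Poisson process with intensity $ng(1+o(1))$. If $nh\to\infty$, then by \eqref{eq:mid} $N(m)+b$ is at least a Poisson variable with mean $ngh(1+o(1))$. That variable, divided by $ngh$, tends to one in $L^1$ uniformly in $m$. This gives \eqref{eq:goal}.

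Suppose that $nh$ is bounded, so that $\lambda$ is regular. Let $N_L(m)\le N(m)$ count only the $j$ with $d_{j+b}(m)-d_j(m)\le L/n$. Integrating over the positions of a run of $b+1$ consecutive Poisson points gives
\[
 \E N_L(m)=ngh\,\{\P(G_b\le gL)+o(1)\},
\]
where $G_b$ is a sum of $b$ independent standard exponential variables and $G_0=0$. Further, $N_L(m)$ is at most the number of deviations within $L/n+h$ of $s_x(m)$. Given the position of one run, this number has expectation at most $b+1+C$. The same integration therefore gives $\E N_L(m)^2\le Cnh$.

The variable $N_L(m)$ depends only on the observations within $L/n+h$ of $m\pm s_x(m)$. By \eqref{eq:move}, $N_L(m)$ and $N_L(m')$ are independent when $|m-m'|>C/n$. The number of remaining pairs in $\mathcal M^2$ is $O_p(\sqrt n)$. To see this, split the central window into $O(\sqrt n)$ intervals of length $C/n$. By \eqref{eq:mid}, the number of midpoints in each has a bounded second moment.

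Thus $\sum_mN_L(m)$ has conditional variance $O_p(n^{3/2}h)$, while its conditional mean has exact order $n^{3/2}h\to\infty$. Chebyshev's inequality, with $L$ large, proves \eqref{eq:goal}.
\end{proof}

\begin{lemma}\label{lem:poisson}
Assume (F). Let $\lambda$ be regular with $\lambda_2=1$, let $n^{3/2}h\to c\in(0,\infty)$, and fix $R$. Let $\Xi_n^x$ be the point process of first coordinates $u_1\in[-R,R]$ of the atoms of type $(0,0)$ with $|\lambda^Tu-x|\le\eta/2$. Let $\Xi$ be a Poisson process on $[-R,R]$ with intensity $cf_0g$. If $\Lambda$ is bounded, measurable, and weakly continuous in its second argument, then
\[
 \int_{-R}^R\Lambda(x,\Xi_n^x)\,dx\toinp\int_{-R}^R\E\Lambda(x,\Xi)\,dx .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:poisson}]
Fix $x\ne x'$. For an observation $m$ within $R/\sqrt n$ of $v$, the multiplicity of $\sqrt n(m-v)$ in $\Xi_n^x$ is the number of observations in the two intervals $m\pm S_x(m)$. Consider all these intervals, for both $x$ and $x'$. Those belonging to the same $m$ are disjoint for large $n$. By \eqref{eq:move}, the expected number of pairs $m\ne m'$ with overlapping intervals is $O(\sqrt n\cdot nh)=O(1)$. As $nh\to0$, all the intervals belonging to such pairs are empty with probability tending to one.

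Given the central window, the other multiplicities are independent Poisson variables with means $cgn^{-1/2}(1+o(1))$. The measure $n^{-1/2}\sum_m\delta_{\sqrt n(m-v)}$ converges in probability to $f_0$ times Lebesgue measure on $[-R,R]$. Hence $(\Xi_n^x,\Xi_n^{x'})$ converges in law to two independent copies of $\Xi$. By dominated convergence, the mean of the integral converges and its variance tends to zero.
\end{proof}

For $\beta>0$, let $\Pi_\beta$ be a Poisson process on $\mathbb R$ with intensity $\beta$, and put
\[
 \Psi(\beta)=\E\Big(1-\frac1\beta\sum_{y\in\Pi_\beta}\phi_1(y)\Big)^+ .
\]

\begin{theorem}\label{th:mad}
Assume (F), and let $h=o(n^{-1/2})$.
\begin{itemize}
\item[(a)] For regular $\lambda$, in particular for the MAD, $\Delta_n(h)\toinp0$ if and only if $n^{3/2}h\to\infty$. For exceptional $\lambda$, $\Delta_n(h)\toinp0$ if and only if $nh\to\infty$.
\item[(b)] If $n^{3/2}h\to0$, then $\Delta_n(h)\toinp1$ for every $\lambda\ne0$.
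\item[(c)] If $\lambda$ is regular and $n^{3/2}h\to c\in(0,\infty)$ along odd $n$, then along odd $n$
\[
 \Delta_n(h)\toinp\Psi\Big(\frac{c}{\tau}\sqrt{p(1/2-p)}\Big).
\]
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:mad}]
\emph{Part (b).} By \eqref{eq:count} and \eqref{eq:total}, all but an arbitrarily small part of the mass lies on $O_p(n)$ atoms. Their contribution to $\rho_\eta$ is supported on a set of Lebesgue measure $O_p(n\eta)=o_p(1)$, and $\varphi_n$ is uniformly bounded.

\emph{Sufficiency in (a).} Fix $k_0$ and $R$, and partition $[-R,R]^2$ into small squares $Q$. By Lemma \ref{lem:mass} there is a nonnegative $\epsilon_n=o_p(1)$ such that
\[
 \rho_\eta\ge\sum_{a,b\le k_0}\sum_Q\kappa_a\kappa_b\,c_Q\,C_{a,b,Q},
 \qquad c_Q=\Big(\inf_{u\in Q}\gamma(u-Z_n)-\epsilon_n\Big)^+ .
\]
The image of $\gamma(\cdot-Z_n)$ under $u\mapsto\lambda^Tu$ has density $\varphi_n$, so $\sum\kappa_a\kappa_bc_Q\ell_Q\le\varphi_n$. By \eqref{eq:onesided} and Lemma \ref{lem:equi},
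\[
 \Delta_n(h)\le1-\Big(\sum_{a\le k_0}\kappa_a\Big)^2\sum_Qc_Q|Q|+o_p(1).
\]
Since $Z_n$ is tight, the right side is arbitrarily small with high probability when $k_0,R$ are large and the partition is fine.

\emph{Necessity in (a).} Choose $R_0$ with $\P(|Z_n|\le R_0)\ge\frac12$ for all large $n$. We work on this event and discard events of probability $o(1)$. As $\kappa_0\ge e^{-1}$, Lemma \ref{lem:mass} shows that every atom of type $(0,0)$ with position in a given bounded set has mass at least $c_1/n$.

Let $\lambda$ be regular with $\lambda_2=1$, and let $n^{3/2}h\to c<\infty$ along a subsequence. By (b) we may assume $c>0$. Take $R=1$ in Lemma \ref{lem:poisson}. Then $\rho_\eta(x)\ge c_1|\Xi_n^x|/(2c)$ for $|x|\le1$, where $|\Xi_n^x|$ is the number of points. Choose $k$ with $c_1k/(2c)\ge\phi_\tau(0)+1$. By \eqref{eq:onesided},
\[
 \Delta_n(h)\ge\int_{-1}^11\{|\Xi_n^x|\ge k\}\,dx .
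\]
The right side tends in probability to $2\P(|\Xi|\ge k)>0$.

Next let $\lambda^T$ be $(1,0)$, $(1,1)$ or $(1,-1)$, so that $T_0$ is $v$, $v+\xi$ or $v-\xi$. Let $nh\to c<\infty$ along a subsequence. Each observation within $2/\sqrt n$ of $T_0$ is the value of $T_n^*$ at $c_2\sqrt n$ or more atoms of type $(0,0)$ with bounded position. It therefore has $\P^*$-probability at least $c_3/\sqrt n$.

If $c=0$, it follows that $\rho_\eta$ puts a mass bounded away from zero on a set of measure $O_p(nh)=o_p(1)$. If $c>0$, we use $\rho_\eta(x)\ge c_3N_x/(2c)$ for $|x|\le1$, where $N_x$ counts the observations within $h/2$ of $T_0+x/\sqrt n$. At two distinct values of $x$, these counts converge to independent Poisson variables with mean $cf(T_0)$. Hence $\int_{-1}^11\{N_x\ge k\}\,dx$ has a positive limit in probability for every $k$, and we conclude as before.

\emph{Part (c).} Let $\lambda_2=1$. For odd $n$ only type $(0,0)$ has positive mass. For $z\in\mathbb R^2$ put
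\[
 D_n^R(z)=\int_{-R}^R\Big(\phi_\tau(x-\lambda^Tz)-\frac1{cf_0g}\sum_{y\in\Xi_n^x}\gamma\big((y,x-\lambda_1y)^T-z\big)\Big)^+dx .
\]
By \eqref{eq:count}, $\int_{-R}^R|\Xi_n^x|\,dx=O_p(n\eta)=O_p(1)$. Lemma \ref{lem:mass} therefore gives
\[
 |\Delta_n(h)-D_n^R(Z_n)|\le\int_{|x|>R}\varphi_n+\P^*(\sqrt n|\Med_n^*-v|>R)+o_p(1).
\]
By \eqref{eq:total}, this is small in probability for large $R$.

Lemma \ref{lem:poisson} gives the limit of $D_n^R(z)$ for fixed $z$. Since $D_n^R$ has Lipschitz constant $O_p(1)$, the convergence is uniform on compact sets of $z$. To identify the limit, write
\[
 \gamma(y,x-\lambda_1y)=\phi_\tau(x)\,\phi_{\tau'}(y-b_\lambda x),\qquad
 \tau'=\frac{\sqrt{\det\Sigma}}{\tau}=\frac{\sqrt{p(1/2-p)}}{f_0g\,\tau},
\]
where $b_\lambda$ is a regression coefficient. Let $R\to\infty$, and translate and rescale the Poisson process. The limit then tends to $\Psi(cf_0g\tau')$, uniformly on compact sets of $z$. Tightness of $Z_n$ completes the proof.
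\end{proof}

\section{A lower bound for every bootstrap statistic}\label{sec:lower}

The thresholds above are polynomial because the value of the statistic is computed from a few observations. We now give a bound that applies however the observations are used.

Let $M=(M_1,\ldots,M_n)$ record how often each $X_i$ is drawn. This vector is independent of the data, and its probability function is $\pi(M)=n!\,n^{-n}/\prod_iM_i!$. For a Poisson variable $\zeta$ with mean one, put
\[
 H=1+\E\log\zeta!=1.3048\ldots,\qquad
 \sigma^2=\mathrm{var}(\log\zeta!)-\mathrm{cov}(\zeta,\log\zeta!)^2=0.117\ldots.
\]
The constant $H$ is the entropy of $\zeta$. We need the classical central limit theorem for multinomial sums.

\begin{lemma}[\citealp{Holst72,Holst79}]\label{lem:holst}
If $\chi:\{0,1,\ldots\}\to\mathbb R$ has at most polynomial growth and is not affine, then $n^{-1/2}\sum_{i}\{\chi(M_i)-\E\chi(\zeta)\}$ converges in law to the centred normal distribution with variance $\mathrm{var}\,\chi(\zeta)-\mathrm{cov}(\zeta,\chi(\zeta))^2$.
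\end{lemma}

By Stirling's formula, $-\log\pi(M)=n+\sum_i\log M_i!+O(\log n)$. Consequently
\begin{equation}\label{eq:info}
 \sup_z\big|\P(-\log\pi(M)\le nH+z\sqrt n)-\Phi(z/\sigma)\big|\to0 .
\end{equation}

\begin{theorem}\label{th:lower}
Let $T_n^*$ be any real function of the data and of $F_n^*$, and fix $\tau>0$. Then, for every data set and every $h$,
\[
 \Delta_n(h)\ge\Phi\Big(\frac{\log(1/h)-nH}{\sigma\sqrt n}\Big)-o(1),
\]
where the $o(1)$ depends only on $n$ and $\tau$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:lower}]
At most $h^{-1}e^{-n^{1/4}}$ vectors $M$ satisfy $\pi(M)\ge he^{n^{1/4}}$. Surround each corresponding value of $T_n^*-T_n$ by the centred interval of length $h$. The normal density in \eqref{eq:Delta} gives the union of these intervals a probability at most $\sqrt n\,e^{-n^{1/4}}/\tau$. The other density gives it at least $\P(\pi(M)\ge he^{n^{1/4}})$. Now apply \eqref{eq:info}.
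\end{proof}

\section{Resolution limit for the bootstrap projection depth weighted mean}\label{sec:pwm}

In this section we show that the weighted mean attains the bound of Theorem \ref{th:lower}. Let $\theta=\PWM(F)$, $T_n=\PWM(F_n)$ and $T_n^*=\PWM(F_n^*)$. If $\MAD_n^*=0$, set $T_n^*=\Med_n^*$. Write
\[
 w_{m,s}(x)=w\Big(\frac{s}{s+|x-m|}\Big),\qquad \psi_{m,s,t}(x)=(x-t)\,w_{m,s}(x),
\]
and put $\psi=\psi_{v,\xi,\theta}$ and $\bar w=\E w_{v,\xi}(X)$. We assume:
\begin{itemize}
\item[(W)] $w$ is continuously differentiable on $[0,1]$, $w(0)=0$, $w>0$ on $(0,1]$, and $\psi'(X)\ne0$ almost surely.
\end{itemize}
The first two requirements are those of \citet{LLH}. For the behaviour at the threshold we also use:
\begin{itemize}
\item[(W$'$)] There are $C,\alpha>0$ such that $\P(|\psi_{m,s,t}(X)-y|\le \delta)\le C\delta^\alpha$ for all $y$, all $\delta>0$ and all $(m,s,t)$ in a neighbourhood of $(v,\xi,\theta)$.
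\end{itemize}
Examples are given in Remark \ref{rem:ex}. Our first lemma is essentially a consequence of Theorem 6 of \citet{LLH}.

\begin{lemma}\label{lem:clt}
Under (F) and (W), $\sqrt n(T_n-\theta)=O_p(1)$, and the conditional law of $\sqrt n(T_n^*-T_n)$ converges in probability to $N(0,\tau^2)$ for some $\tau>0$. The denominator of $\PWM(F_n^*)$ tends to $\bar w$ in probability.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:clt}]
Near $(v,\xi)$, the functions $w_{m,s}$ and $\psi_{m,s,\theta}$ are bounded and Lipschitz in $(m,s)$, uniformly in $x$. They form Donsker classes, so the empirical process and its bootstrap version \citep{GZ} are asymptotically equicontinuous on them. By dominated convergence, $\E\psi_{m,s,\theta}(X)$ is differentiable at $(v,\xi)$, where it vanishes.

Let $\hat F$ be $F_n$ or $F_n^*$, with median $\hat m$ and MAD $\hat s$. Then $\int w_{\hat m,\hat s}\,d\hat F\toinp\bar w$ and, for constants $b_1,b_2$,
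\[
 (\PWM(\hat F)-\theta)\int w_{\hat m,\hat s}\,d\hat F
 =\int\psi\,d(\hat F-F)+b_1(\hat m-v)+b_2(\hat s-\xi)+o_p(n^{-1/2}).
\]
The weak Bahadur representations \citep{MS,Zuo,LLH} read\footnote{The coefficient of the median in the representation of the MAD is $(f_--f_+)/g$. It is printed with the opposite sign in Theorems 1--4 of \citet{LLH}. The sign plays no role here.}
\[
 A\begin{pmatrix}\hat m-v\\ \hat s-\xi\end{pmatrix}
 =\begin{pmatrix}\frac12-\hat F(v)\\[2pt] \frac12-\hat F([v-\xi,v+\xi])\end{pmatrix}+o_p(n^{-1/2}).
\]
Hence $\PWM(\hat F)-\theta=\int K\,d(\hat F-F)+o_p(n^{-1/2})$, where $K$ is $\psi/\bar w$ plus a step function. Since $\psi'(X)\neq0$ almost surely and $X$ has a density, $\tau^2=\mathrm{var}\,K(X)>0$. The bootstrap central limit theorem for means \citep{Singh} finishes the proof.
\end{proof}

The idea of what follows is that most observations can be moved without changing the median or the MAD of any typical resample. Moving them makes the weighted means of different resamples vary almost independently.

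Fix $\epsilon\in(0,1)$. Let $H_L$ be the entropy of $\min(\zeta,L)$, so that $H_L\to H$. The set $\{x\notin\{v,v\pm\xi\}:\psi'(x)\ne0\}$ is open and has probability one. Choose inside it a finite union $J$ of disjoint compact intervals, and choose an integer $L\ge2$, such that $B=J\cap\{f\le L\}$ satisfies
\[
 q:=\P(X\in B)>4/5,\qquad qH_L>H-\epsilon .
\]
By (F), $q<1$. Choose $r\in(0,\xi/2)$ so small that $J$ is at distance more than $2r$ from $v$ and $v\pm\xi$. By continuity we can also require that any two functions $\psi_1,\psi_2$ of the form $\psi_{m,s,t}$, with $|m-v|,|s-\xi|,|t-\theta|\le r$, satisfy
\begin{equation}\label{eq:ratio}
 |\psi_1'|\ge c_1,\qquad |\psi_2'/\psi_1'-1|\le1/(4L)\qquad\text{on }J .
\end{equation}
If (W$'$) is assumed, we take $r$ so small that it applies to these functions.

Let $I=\{i:X_i\in B\}$. Let $\mathcal G$ be generated by $I$, by the $X_i$ with $i\notin I$, and by the component of $J$ containing $X_i$ for each $i\in I$. Given $\mathcal G$, the $X_i$ with $i\in I$ are independent, and each has a density bounded by $C$ and supported on one component.

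The \emph{pattern} of a multiplicity vector $M$ is $(\min(M_i,L))_{i\in I}$. Write $m_M,s_M,T_M$ for the median, MAD and weighted mean of the corresponding resample. Call $M$ \emph{admissible} if:
\begin{itemize}
\item[(A1)] its central order statistics are within $r$ of $v$, and its central absolute deviations are within $r$ of $\xi$;
\item[(A2)] $M_i\ge1$ for more than $n/2$ indices $i\in I$;
\item[(A3)] the vectors with the same pattern as $M$ have total $\pi$-probability at most $e^{-n(H-\epsilon)}$.
\end{itemize}
Call $M,M'$ \emph{distant} if each of the sets
\[
 I_1=\{i\in I:M_i=1,\ M_i'=0\},\qquad I_2=\{i\in I:M_i=0,\ M_i'=1\}
\]
has at least $n/20$ elements.

\begin{lemma}\label{lem:adm}
The set of admissible vectors is $\mathcal G$-measurable, and so are $m_M$ and $s_M$ on the event that $M$ is admissible. A resample is admissible with probability tending to one. Two independent resamples are distant with probability at least $1-Ce^{-c_2n}$.
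\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:adm}]
For $|m-v|\le r$ and $|s-\xi|\le r$, the signs of $x-m$ and $|x-m|-s$ are nonzero and constant on each component of $J$. Moving observations within their components thus changes neither (A1) nor, when (A1) holds, the central values. Conditions (A2) and (A3) involve only $M$ and $I$. This proves measurability.

Condition (A1) holds with probability tending to one because $\sup|F_n^*-F|\toinp0$. Next, $M$ has the law of independent copies $\zeta_1,\ldots,\zeta_n$ of $\zeta$ conditioned on $\sum\zeta_i=n$, an event of probability at least $1/(3\sqrt n)$. So any event is at most $3\sqrt n$ times as likely for $M$ as for $(\zeta_i)$. In particular, the probability in (A3) is at most $3\sqrt n\prod_{i\in I}\nu(\min(M_i,L))$, where $\nu$ is the probability function of $\min(\zeta,L)$.

Let $(\zeta_i')$ be an independent copy of $(\zeta_i)$. Apply Hoeffding's inequality to the sums of the bounded variables
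\[
 1\{i\in I,\ \zeta_i\ge1\},\qquad -1\{i\in I\}\log\nu(\min(\zeta_i,L)),\qquad 1\{i\in I,\ \zeta_i=1,\ \zeta_i'=0\}.
\]
Their means are $q(1-e^{-1})>\frac12$, $qH_L>H-\epsilon$ and $qe^{-2}>\frac1{10}$. The resulting exponential bounds absorb the polynomial cost of conditioning.
\end{proof}

To remove the random denominator, define
\[
 W_M=\frac1{n\bar w}\sum_iM_iw_{m_M,s_M}(X_i),\qquad
 Y_M(x)=\frac1{\bar w\sqrt n}\sum_iM_i\,\psi_{m_M,s_M,\theta+x/\sqrt n}(X_i).
\]
Then
\begin{equation}\label{eq:Y}
 Y_M(x)=W_M\{\sqrt n(T_M-\theta)-x\}.
\end{equation}
For admissible $M$, the terms of $Y_M(x)$ are independent given $\mathcal G$.

\begin{lemma}\label{lem:dens}
Let $|x|\le r\sqrt n$ and let $M,M'$ be admissible. Given $\mathcal G$, the variables $Y=Y_M(x)$ and $Y'=Y_{M'}(x)$ have the following properties, uniformly in $x,M,M'$.
\begin{itemize}
\item[(a)] $Y$ has a density bounded by $C\sqrt n$.
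\item[(b)] If the patterns differ, $(Y,Y')$ has a density bounded by $Cn$.
\item[(c)] If $M,M'$ are distant and $\eta\le\delta\le1$, then
\[
 \big|\E[(k_\eta-k_\delta)(Y)\,(k_\eta-k_\delta)(Y')\mid\mathcal G]\big|\le C\delta^2+o(1),
\]
where $C$ does not depend on $\delta$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:dens}]
Let $\psi_1,\psi_2$ be the functions appearing in $Y,Y'$. By \eqref{eq:ratio}, the variables $V_i=\psi_1(X_i)$, $i\in I$, are uniformly bounded and have uniformly bounded conditional densities. Any index $i\in I$ with $M_i\ge1$ gives (a).

For (b), we may assume by symmetry that $\min(M_i',L)<\min(M_i,L)$ for some $i\in I$. Then $M_i\ge1$ and $M_i'\le(1-1/L)M_i$. There is also $j\in I$ with $M_j'\ge\max(M_j,1)$. Otherwise (A2) for $M'$ would give more than $n/2$ indices with $M_j\ge2$, which is impossible.

Fix all observations except $X_i$ and $X_j$. Up to a translation, $\bar w\sqrt n\,(Y,Y')$ is the image of $(V_i,V_j)$ under
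\[
 (y_i,y_j)\mapsto\big(M_iy_i+M_jy_j,\ M_i'\chi_i(y_i)+M_j'\chi_j(y_j)\big).
\]
Here $\chi_i$ and $\chi_j$ are $\psi_2\circ\psi_1^{-1}$ for the two components, and their derivatives lie within $1/(4L)$ of one. For any $\beta_i,\beta_j$ in that range,
\[
 M_iM_j'\beta_j-M_jM_i'\beta_i
 \ge M_iM_j'\Big\{1-\frac1{4L}-\Big(1-\frac1L\Big)\Big(1+\frac1{4L}\Big)\Big\}\ge\frac1{2L}.
\]
Taking difference quotients for $\beta_i,\beta_j$ shows that the map is injective. Taking derivatives bounds its Jacobian from below. This proves (b).

For (c), fix also the observations with indices outside $I_1\cup I_2$. Then $Y$ depends only on $I_1$ and $Y'$ only on $I_2$, so they are independent. The characteristic functions $\omega_i$ of $V_i/\bar w$ satisfy
\[
 \int|\omega_i|^2\le C,\qquad |\omega_i(t)|\le\exp\{-c_3\min(t^2,1)\}.
\]
The first bound follows from Plancherel's identity. For the second, write $1-|\omega_i(t)|^2=\E(1-\cos t\tilde V)$, where the symmetrized variable $\tilde V$ is bounded and has a bounded density. If $c_4$ is small, $t\tilde V$ is at distance at least $c_4\min(|t|,1)$ from $2\pi\mathbb Z$ with probability at least $\frac12$, which gives the bound.

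By Fourier inversion, the oscillation of the density of $Y$ on $[-\delta/2,\delta/2]$ is at most
\[
 \int\min(2,\delta|t|)\prod_{i\in I_1}|\omega_i(t/\sqrt n)|\,dt\le C\delta+C\sqrt n\,e^{-c_5n}.
\]
Here we split the integral at $|t|=\sqrt n$ and apply the Cauchy--Schwarz inequality to two factors in the outer part. This oscillation bounds the absolute conditional mean of $(k_\eta-k_\delta)(Y)$. The same holds for $Y'$, and (c) follows.
\end{proof}

We can now prove the main result for the weighted mean, with $\tau$ as in Lemma \ref{lem:clt}.

\begin{theorem}\label{th:pwm}
Assume (F) and (W), and let $h=o(n^{-1/2})$.
\begin{itemize}
\item[(a)] If $\limsup n^{-1}\log(1/h)<H$, then $\Delta_n(h)\toinp0$. If $\liminf n^{-1}\log(1/h)>H$, then $\Delta_n(h)\to1$.
\item[(b)] If (W$'$) also holds and $\{\log(1/h)-nH\}/\sqrt n\to z\in\mathbb R$, then $\Delta_n(h)\toinp\Phi(z/\sigma)$.
\end{itemize}
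\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:pwm}]
Theorem \ref{th:lower} supplies the lower bounds, so we prove the upper ones. In (a), choose $\epsilon$ such that $h\ge e^{-n(H-2\epsilon)}$ for large $n$, and let $\mathcal R$ be the set of admissible vectors. In (b), choose $\epsilon<\alpha H$, and let $\mathcal R$ consist of the admissible $M$ with
\begin{equation}\label{eq:light}
 \pi(M)\le he^{-n^{1/4}}.
\end{equation}
By Lemma \ref{lem:adm} and \eqref{eq:info}, $\P^*(M\notin\mathcal R)$ tends in probability to $0$ in (a) and to $\Phi(z/\sigma)$ in (b). It suffices to show that $\Delta_n(h)\le\P^*(M\notin\mathcal R)+o_p(1)$.

Fix $R$ and $\delta\in(0,1)$, and put
\[
 D(x)=\sum_{M\in\mathcal R}\pi(M)\,(k_\eta-k_\delta)(Y_M(x)).
\]
For $W>0$ we have $\int|k_\eta(y)-k_\eta(Wy)|\,dy=|1-1/W|$, and likewise for $k_\delta$. From \eqref{eq:onesided} and \eqref{eq:Y},
\begin{align*}
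 \Delta_n(h)\le{}&\P^*(M\notin\mathcal R)+\int_{|x|>R}\varphi_n+\int|\varphi_n-\rho_\delta|\\
 &+2\sum_{M\in\mathcal R}\pi(M)\,|1-1/W_M|+\int_{-R}^R|D| .
\end{align*}
By Lemma \ref{lem:clt}, the second term is small in probability for large $R$. By the same lemma and Scheff\'e's theorem, the third is at most $C\delta+o_p(1)$. The fourth is $o_p(1)$, because $W_M\toinp1$ and (A1)--(A2) bound $W_M$ away from zero on $\mathcal R$. Letting $n\to\infty$, then $\delta\to0$ and then $R\to\infty$, we see that it remains to prove
\begin{equation}\label{eq:second}
 \sup_{|x|\le R}\E D(x)^2\le C\delta^2+o(1).
\end{equation}

Expand the square as a sum over pairs $(M,M')$ and condition on $\mathcal G$. Distant pairs contribute at most $C\delta^2+o(1)$, by Lemma \ref{lem:dens}(c). Since $\int|k_\eta-k_\delta|\le2$, the other pairs with different patterns contribute at most $Cne^{-c_2n}$, by Lemmas \ref{lem:adm} and \ref{lem:dens}(b). We show that pairs with equal patterns contribute at most $o(1)$.

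In case (a), use $|k_\eta-k_\delta|\le1/\eta$, Lemma \ref{lem:dens}(a) and (A3). The contribution is at most
\[
 C\sqrt n\,\eta^{-1}e^{-n(H-\epsilon)}=Ch^{-1}e^{-n(H-\epsilon)}\le Ce^{-n\epsilon}.
\]

In case (b), use $(k_\eta-k_\delta)(Y)\,(k_\eta-k_\delta)(Y')\le k_\eta(Y)k_\eta(Y')+\delta^{-2}$. The term $\delta^{-2}$ contributes $o(1)$ by (A3). What is left is the expectation of
\begin{equation}\label{eq:diag}
 \sum_{\text{patterns}}\Big(\sum_{M\in\mathcal R\text{ with this pattern}}\pi(M)\,k_\eta(Y_M(x))\Big)^2 .
\end{equation}

For a quadruple of indices $\iota=(i_1,i_2,i_3,i_4)$, put
\[
 m_\iota=\tfrac12(X_{i_1}+X_{i_2}),\qquad s_\iota=\tfrac12(|X_{i_3}-m_\iota|+|X_{i_4}-m_\iota|).
\]
Define $Y_{M,\iota}$ like $Y_M(x)$, with $(m_\iota,s_\iota)$ in place of $(m_M,s_M)$. Let $E_\iota$ be the event that no index of $\iota$ is in $I$ and that $|m_\iota-v|,|s_\iota-\xi|\le r$. For each $M\in\mathcal R$ there is an $\iota$ such that $E_\iota$ holds and $Y_M(x)=Y_{M,\iota}$. By the Cauchy--Schwarz inequality, \eqref{eq:diag} is at most
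\begin{equation}\label{eq:quad}
 n^4\sum_\iota1_{E_\iota}\sum_{M,M'}\pi(M)\pi(M')\,k_\eta(Y_{M,\iota})\,k_\eta(Y_{M',\iota}).
\end{equation}
The inner sum runs over all pairs with equal patterns that satisfy (A2), (A3) and \eqref{eq:light}. This range depends on the data only through $I$.

Condition on $I$ and on the observations indexed by $\iota$, and assume $E_\iota$. By (A2) there is $j\in I$ with $M_j=1$, and then $M_j'=1$ as well. The difference $Y_{M,\iota}-Y_{M',\iota}$ does not involve $X_j$. Integrating over $X_j$, as in Lemma \ref{lem:dens}(a), bounds the product of kernels by
\[
 Ch^{-1}\,1\{|Y_{M,\iota}-Y_{M',\iota}|\le\eta\}.
\]

Suppose that $M_i\ne M_i'$ for an index $i$ outside $\iota$. The conditional law of $X_i$ is at most $\max\{1/q,1/(1-q)\}$ times the law of $X$. By (W$'$), the indicator then has expectation at most $C(nh)^\alpha$. On the other hand, for a given $M$ at most $(n+1)^4$ vectors $M'$ agree with $M$ outside $\iota$. Use (A3) for the first kind of pair and \eqref{eq:light} for the second. The expectation of \eqref{eq:quad} is then at most
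\[
 Cn^8\big\{(nh)^\alpha h^{-1}e^{-n(H-\epsilon)}+(n+1)^4e^{-n^{1/4}}\big\}.
\]
This tends to zero, because $h=e^{-nH+O(\sqrt n)}$ and $\epsilon<\alpha H$. Thus \eqref{eq:second} holds.
\end{proof}

\begin{remark}\label{rem:ex}
\normalfont
The power weights $w(y)=y^k$, $k>1$, satisfy (W) whenever (F) holds. Indeed,
\[
 \psi_{m,s,t}'(x)=\frac{s^k\{s+|x-m|-k\,\mathrm{sign}(x-m)(x-t)\}}{(s+|x-m|)^{k+1}},
\]
and the expression in braces is affine, with slope $\pm(k-1)$, on each side of $m$.

These weights also satisfy (W$'$) if $f$ is bounded and $\E|X|^a<\infty$ for some $a>0$. For small $y>0$, remove the set $\{|x|>1/y\}$ and the $y$-neighbourhoods of the roots of the two affine functions. What remains is a bounded number of intervals on which $\psi_{m,s,t}$ is monotone with $|\psi'_{m,s,t}|\ge c_1y^{k+2}$. The probability in (W$'$) is therefore at most $C(y^a+y+\delta y^{-k-2})$, and we take $y=\delta^{1/(k+3)}$.
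\end{remark}

\begin{remark}
\normalfont
The condition $w(0)=0$ was used only in Lemma \ref{lem:clt}. For $w\equiv1$ that lemma is the usual bootstrap central limit theorem. Hence Theorem \ref{th:pwm}(a) also holds for the ordinary mean under (F) and $\E X^2<\infty$, and part (b) holds if $f$ is moreover bounded.
\end{remark}

\section{Concluding remarks}\label{sec:end}

Under (F) and (W), the normal approximations that follow from \citet{LLH} can be localized down to the scales $n^{-1}$, $n^{-3/2}$ and $e^{-(H+o(1))n}$ for the median, the MAD and the weighted mean, and no further. The random centring, which is the main obstacle in deriving the Bahadur representation of the MAD, is also the source of its finer resolution. Each of the roughly $\sqrt n$ likely bootstrap medians produces its own set of roughly $\sqrt n$ likely deviations. In $\Med_n\pm\MAD_n$ the centring cancels with positive probability, and the gain is lost.

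Our positive results concern the $L^1$ distance and convergence in probability. We have not treated the supremum distance between the densities. Nor have we computed the limit in Theorem \ref{th:mad}(c) for even $n$, where atoms of several types contribute and can share the same value of the MAD.

\end{document}
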